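# Beyond Weak Saturation, Transformers Need Rigid Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated transformers over floats lie in $\mathsf{TC}^0$. A weak form of saturation, in which each head is hard or uniform, already goes beyond hard attention (Merrill et al., 2022). We determine exactly which regular languages the weak form recognizes, through a decidable algebraic condition that we call *flatness*. We then show that no attention mechanism does much better on regular languages while its matrices remain sparse plus low-rank. Suppose a transformer of depth $L$ and width $m$ recognizes a non-flat regular language or a Dyck language on inputs of length up to $n$. Then on some input, one of its attention matrices has rank at least $n/m^{O(L)}-1$, however $m$ entries in each row are changed. The bound is unconditional and allows arbitrary embedding, scoring and activation functions. It applies to the word problem of every non-abelian finite group. For solvable regular languages, it is tight up to the constant in the exponent.

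## 1 Introduction

Two of the simplest things an attention head can do are to retrieve one position by its content and to average over all positions. Many efficient architectures generalize these operations to sparse attention, low-rank attention, or a sum of the two (Zaheer et al., 2020; Katharopoulos et al., 2020; Chen et al., 2021). It is natural to ask what a deep network loses when it has nothing else.

Formal languages make this question precise. Transformers with hard attention can retrieve but cannot count, and they lie in $\mathsf{AC}^0$ (Hahn, 2020; Hao et al., 2022). Merrill et al. (2022) studied *saturated* attention, which averages over all positions of maximum score, and proved a $\mathsf{TC}^0$ upper bound. They also defined *weak* saturated attention, in which each head is hard or uniform. Their upper bound covers the strong form, while their constructions need only the weak form. They did not determine how far apart the two are. The question is still relevant: Altabaa et al. (2026) find that theories of transformers make wrong predictions when they omit either retrieval or aggregation.

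Limits on multi-layer models with both abilities have been hard to prove. The $\mathsf{TC}^0$ bound excludes a regular language only under the conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$. The unconditional bounds of Chen et al. (2024) depend on causal masking. Those of Sanford et al. (2024) cover kernel attention and fixed sparse masks, but not sparsity that depends on the input.

| Attention | Regular languages recognized | Dyck languages |
|---|---|---|
| Hard | aperiodic | no |
| Weak saturated | **flat** | no |
| Sparse plus rank $n^{1-\varepsilon}$, width $n^{o(1)}$ | **flat** | **no** |
| Strong saturated | solvable (no others unless $\mathsf{TC}^0=\mathsf{NC}^1$) | yes |

*Table 1: The power of constant-depth transformers. The middle column gives a condition on the language's stable semigroup (§4). Bold entries are proved here. The first and last rows follow from Barrington et al. (1992), Bhattamishra et al. (2020), Hao et al. (2022), Merrill et al. (2022), Liu et al. (2023) and Barceló et al. (2024).*

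We make two contributions, summarized in Table 1. First, we characterize the regular languages of weakly saturated transformers. Second, we prove a gap theorem for arbitrary attention functions. At constant depth and polylogarithmic width, a regular language either needs only one-hot and rank-one attention matrices, or needs matrices that keep rank $n/\mathrm{polylog}(n)$ after sparse corrections. The second case includes composing permutations of three objects.

## 2 Roadmap

In §3 we define the model and the *dense rank* of a transformer. §4 reviews circuits and semigroups and defines flatness.

In §5 we show that hard and uniform heads recognize every flat language.

The lower bound takes three steps. In §6 we show that a sparse plus low-rank head has a short summary. Given the summaries of all heads, shallow AND/OR circuits simulate the transformer, and a few global sums verify the summaries. In §7 we prove a lower bound on descriptions of this kind. In §8 we apply it to every non-flat regular language and to the Dyck languages, and give a matching construction.

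Appendix A extends the lower bound to approximate decompositions.

## 3 Definitions and Notation

Logarithms have base 2. For a binary string $y$, we write $|y|$ for its number of ones. Input strings are nonempty.

### 3.1 Datatypes

A *float of size at most $m$* is a number $p/2^e$, where $p,e$ are integers with $-2^m\le p\le 2^m$ and $0\le e\le m$. This agrees with the size measure of Merrill et al. (2022) up to a constant factor. As in their model, sums and products are exact.

### 3.2 Transformers

Fix a length bound $n$ and integers $L\ge1$ and $m\ge\max(2,\log n)$. A *value* is a vector of at most $m$ floats of size at most $m$. Its first coordinate records its position. We write $\bar v=(1,v)$.

**Definition 1** (Transformer). A transformer of *depth* $L$ and *width* $m$ processes a string $w$ of length at most $n$ as follows.

1. **Embedding.** Position $i$ starts with the value $v_i=\phi(w_i,i)$.
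2. **Attention.** Each of the $L$ layers has at most $m$ heads. A head computes scores $\mathrm{sc}(v_i,v_j)$. The *query* $q_i$ consists of $v_i$ and the $m$ largest scores in row $i$, or all of them if there are fewer. The head's *attention matrix* and outputs are
$$A_{ij}=\kappa(q_i,v_j),\qquad o_i=\sum_j A_{ij}\bar v_j .$$
Scores and entries of $A$ are floats of size at most $m$.
3. **Activation.** The next value at position $i$ is a function $f$ of $v_i$ and the head outputs at $i$.

The functions $\phi,\mathrm{sc},\kappa,f$ are arbitrary. They may depend on the layer, the head and the input length. We take $f$ to be defined on all real head outputs. The first coordinate of $o_i$ is the row sum, so $f$ can normalize.

### 3.3 Attention Functions

*Saturated* attention sets $A_{ij}=1$ when $\mathrm{sc}(v_i,v_j)$ is the row maximum, and $A_{ij}=0$ otherwise. *Hard* attention is the case in which the score breaks ties by position. *Uniform* attention sets every entry to 1. Masking, top-$k$ attention for $k\le m$, and softmax with rounded exponentials also fit Definition 1.

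**Definition 2** (Dense rank). A matrix is *$(r,m)$-decomposable* if it equals $R+\Delta$, where $R$ has real rank at most $r$ and each row of $\Delta$ has at most $m$ nonzero entries. The *dense rank* of a width-$m$ transformer is the least $r$ such that all its attention matrices, on all inputs, are $(r,m)$-decomposable.

The decomposition may depend on the input in any way, and the transformer need not be able to find it. A matrix with no such decomposition is *rigid*, in the row-wise version of the notion of Valiant (1977). Normalizing rows does not affect decomposability.

Hard and top-$k$ heads have dense rank 0. Uniform heads have dense rank at most 1. Unmasked linear attention with $r$ features has dense rank at most $r$.

### 3.4 Language Recognition

A transformer accepts or rejects according to a function of its final value at position 1.

We write $\mathsf{AHAT}(\mathbb F)$ for the class defined by Merrill et al. (2022). It uses a fixed saturated transformer, an affine classifier, and *size-preserving* internal functions, whose output length is at most linear in their input length. We write $\mathsf{WAHAT}(\mathbb F)$ for the subclass in which each head is hard or uniform.

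Their Theorem 4 shows that all values in these transformers have $O(\log n)$ bits. They therefore fit Definition 1 with $L=O(1)$ and $m=O(\log n)$.

## 4 Circuits and Semigroups

**Circuits.** Our circuits have unbounded fan-in AND and OR gates over input bits and their negations. A *subcube* fixes some coordinates and leaves the others *free*. A *$p$-random restriction* leaves each coordinate free independently with probability $p$ and sets the others uniformly.

**Lemma 1** (Håstad, 2014; see also Servedio and Tan, 2018, Theorem 9). *Apply a $p$-random restriction to at most $2^M$ CNFs and DNFs of width at most $k$. Except with probability $2^M(24pk)^h$, there is a decision tree of depth at most $h$ such that, at each leaf, every formula has a decision tree of depth at most $M+1$.*

**Semigroups.** Let $S$ be a finite semigroup, and let $S^1$ be $S$ with a new identity adjoined. Fix $\omega\ge2$ such that $s^\omega$ is idempotent for every $s$. For an idempotent $e\in S$, let $G_e$ be the group of units of the monoid $eSe$. We use three standard facts.

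- A product in $eSe$ that contains a non-unit is a non-unit.
- *Stability.* Suppose $e\in S^1gS^1$. If $g\in eS^1$, then $e\in gS^1$. If $g\in S^1e$, then $e\in S^1g$.
- There is a constant $K_0$ such that every sequence of $K_0$ elements of $S$ has a nonempty consecutive run with idempotent product. This follows from Ramsey's theorem for triangles.

A semigroup is *aperiodic* if all its subgroups are trivial, and *solvable* if they are all solvable. An automaton is *counter-free* if its transition monoid is aperiodic.

**Lemma 2** (Krohn and Rhodes, 1965). *An automaton with a solvable transition monoid is simulated by a cascade of reset automata and cyclic counters. If it is counter-free, no counters are needed.*

In a cascade, the action of each component is determined by the current letter and the states of earlier components. A reset automaton either keeps its state or moves to a specified state.

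**Regular Languages.** Let $\chi$ be the syntactic morphism of a regular language $\mathcal L\subseteq\Sigma^*$. There is $\sigma\ge1$ with $\chi(\Sigma^\sigma)=\chi(\Sigma^{2\sigma})$. This set is the *stable semigroup* of $\mathcal L$. Each of its elements is represented by a word of length exactly $\sigma$.

**Definition 3** (Flatness). For an idempotent $e\in S$, elements $s,s'\in S$ and $x_1,x_2,x_3\in S^1$, put
$$g(\alpha,\beta)=e\,x_1\,s^{\omega+\alpha}\,x_2\,(s')^{\omega+\beta}\,x_3\,e .$$
The semigroup $S$ is *flat* if the following hold for all such choices.

- **(F1)** $G_e$ is abelian.
- **(F2)** $ex_1s^{\omega}x_2e\in G_e$ if and only if $ex_1s^{\omega+1}x_2e\in G_e$.
- **(F3)** If $g(0,0)\in G_e$, then $g(0,0)\,g(1,1)=g(1,0)\,g(0,1)$.

A regular language is flat, or solvable, if its stable semigroup is. Flatness can be decided from an automaton by a finite check.

Informally, (F2) says that a counter cannot trigger an irreversible change in a context that can be repeated. Condition (F3) says that two counters in such a context contribute additively.

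The word problem of a finite group, over the alphabet of all its elements, is flat exactly when the group is abelian. Over $\{0,1,\#\}$, the language "the last $\#$-delimited field has even parity" is flat. The language "every field has even parity" violates (F2), with $e=\chi(\#)$ and $s=\chi(1)$.

## 5 Isn't a Global Average Enough?

For flat languages it is. A *routine* is a constant number of steps in which each position stores $O(1)$ numbers of $O(\log n)$ bits. There are three kinds of step.

- **Compute.** Each position applies a function to its own data.
- **Select.** Each position copies the data at a specified index, at the first or last marked position, or at the nearest marked position to its left or right.
- **Count.** Every position learns the number of marked positions.

A weakly saturated transformer can run any routine. Selection takes one hard head, and selecting the last position gives everyone the input length $n$. A uniform head returns a count multiplied by a known nonzero float, so the count can be recovered. Since every value can carry $n$, functions with $O(\log n)$-bit outputs are size-preserving. We let them return 0 on malformed arguments.

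Fix a flat semigroup $S$. Our routines operate on words over $S$ whose letters sit at marked positions. They skip the other positions. An *interval* is given by endpoints known to every position.

Call a function $\varphi$ on $S^1$ *aperiodic* if $\varphi(xs^\omega x')=\varphi(xs^{\omega+1}x')$ for all $x,s,x'$. Such a function factors through an aperiodic quotient of $S^1$.

The state of a reset automaton is determined by its most recent reset, which one selection finds. By Lemma 2, a routine can therefore run a counter-free automaton across an interval and record its state at every position (cf. Liu et al., 2023; Yang et al., 2024). In particular, it can evaluate an aperiodic function on every prefix and every suffix of an interval.

**Lemma 3.** *For each idempotent $e\in S$, there is a routine that decides whether the product $x$ of a given interval satisfies $exe=e$.*

*Proof.* By (F2), the test $exe\in G_e$ is aperiodic, so a routine can perform it. Write the abelian group $G_e$ additively. Define $\Phi(x)=exe$ if this lies in $G_e$, and $\Phi(x)=0$ otherwise. It remains to compute $\Phi$.

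Put $x\approx x'$ when $a\mapsto\Phi(xa)-\Phi(x'a)$ is aperiodic. This equivalence relation is preserved by right multiplication. Its classes are therefore the states of an automaton.

We claim that $x_1s^\omega\approx x_1s^{\omega+1}$. By (F2), the four elements $g(\alpha,\beta)$ with $\alpha,\beta\in\{0,1\}$ all lie inside $G_e$ or all lie outside it. In the first case, (F3) gives
$$g(1,0)-g(0,0)=g(1,1)-g(0,1).$$
In the second case, all four corresponding values of $\Phi$ are zero. This proves the claim, so the automaton is counter-free.

Choose a representative for each class, with 1 representing its own class. For an interval $s_1\cdots s_k$, let $\rho_i$ represent the class of $s_1\cdots s_i$, and let $a_i=s_{i+1}\cdots s_k$. Telescoping gives
$$\Phi(s_1\cdots s_k)=\Phi(\rho_k)+\sum_{i=1}^k\big(\Phi(\rho_{i-1}s_i\,a_i)-\Phi(\rho_i\,a_i)\big).$$

A routine computes all the $\rho_i$. Since $\rho_{i-1}s_i\approx\rho_i$, the $i$th summand is one of finitely many aperiodic functions of the suffix $a_i$. Which function it is depends only on $(\rho_{i-1},s_i)$. Each position can thus compute its summand. Counting the occurrences of each element of $G_e$ gives the sum. ∎

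This telescoping adapts the residual transducers of Colcombet et al. (2023).

**Theorem 1.** *Every flat regular language is in $\mathsf{WAHAT}(\mathbb F)$.*

*Proof.* Cut the input into chunks of length $\sigma$ and a shorter remainder. A routine can map each chunk into the stable semigroup $S$ and read the remainder. It therefore suffices to compute products in $S$.

Let $E(x)$ be the set of idempotents of $S$ that lie in $S^1xS^1$. Extending a word can only shrink this set. We have $e\in E(x)$ exactly when $ex_1xx_2e\in G_e$ for some $x_1,x_2\in S^1$. Hence $E$ is aperiodic, by (F2).

We show by downward induction on $k$ that some routine evaluates every interval whose set $E$ has at least $k$ elements. The claim is vacuous for large $k$, and the case $k=0$ proves the theorem.

Assume the claim for $k+1$. Given an interval whose set $E^*$ has at least $k$ elements, first compute $E^*$. Then remove the shortest nonempty prefix whose set is $E^*$, and call it a *piece*. Without its last letter, a piece is empty or has a strictly larger set. We can therefore evaluate the piece by induction.

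Remove $K_0$ pieces from the left in this way, and then $K_0$ pieces symmetrically from the right. If at some point no piece exists, what remains is empty or has a set strictly larger than $E^*$. We evaluate it by induction and finish.

Otherwise, a run of left pieces has an idempotent product $e$, and a run of right pieces has an idempotent product $e'$. It remains to find the product $g\in eS^1e'$ of the interval from the start of the first run to the end of the second.

We have $e\in E(e)\subseteq E^*\subseteq E(g)$, and likewise $e'\in E(g)$. Stability gives $e\in gS^1$ and $e'\in S^1g$. In particular, $gae=e$ for some $a\in S^1$. We find such an $a$ by trying every candidate: multiply it into the interval's last letter and apply Lemma 3.

Finally, $g$ is the only element $g'\in S^1e'$ with $g'ae=e$. Indeed, any such $g'$ has the form $xg$, because $e'\in S^1g$. Then $e=xgae=xe$, and so $g'=xeg=eg=g$. Thus $e,e',a$ determine $g$. ∎

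## 6 Size of Attention Summaries

We now turn to lower bounds. The first step replaces a transformer by a union of simple sets.

**Definition 4** (Cells and covers). A set $Z\subseteq\{0,1\}^K$ is an *$(N,M,d,t)$-cell* if
$$Z=\Big\{z:\ \sum_{i=1}^N\psi_i(u_i(z))=c\Big\},$$
where:

- all bits of the maps $u_i:\{0,1\}^K\to\{0,1\}^M$ are computed by one circuit of depth at most $d$ with at most $2^M$ gates;
- the $\psi_i$ are arbitrary maps into one abelian group of order at most $2^t$, and $c$ lies in that group.

A set has an *$(N,M,d,t)$-cover* if it is a union of at most $2^t$ such cells.

If $C$ sets have $(N,M,d,t)$-covers, their intersection has a $(CN,M+\lceil\log C\rceil,d,Ct)$-cover. To intersect cells, we combine their circuits and take the product of their groups.

A *projection* is a map $W$ from $\{0,1\}^K$ to strings of one fixed length, in which each letter depends on at most one bit.

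**Lemma 4.** *Consider a transformer of width $m$, depth $L\le m$ and dense rank at most $r$. Let $W$ be a projection to strings of length $n'\le n$. The set of $z$ for which $W(z)$ is accepted has an*
$$\big(n',\ m^{O(1)},\ O(L),\ (r+1)m^{O(1)}\big)\text{-cover}.$$
*So does its complement. The implied constants are absolute.*

*Proof.* We define a summary for each head, simulate the transformer from the summaries, and then verify them.

**Summaries.** Fix an input and a head, and decompose its matrix as $A=R+\Delta$. Choose a set $P$ of at most $r$ rows that span the row space of $R$. Let $J_0$ be the set of columns in which $\Delta$ is nonzero in some row of $P$. It has at most $rm$ elements. For any value $v$, put
$$\mathrm{col}(v)=(\kappa(q_a,v))_{a\in P}.$$
For $j\notin J_0$, we have $\mathrm{col}(v_j)=(R_{aj})_{a\in P}$.

Choose disjoint sets $J_1,\dots,J_{m+1}$ in turn. The set $J_\tau$ indexes a basis among the vectors $\mathrm{col}(v_j)$ with $j\notin J_0\cup\dots\cup J_{\tau-1}$. It has at most $r$ elements and may be empty. Let $J=J_0\cup\dots\cup J_{m+1}$.

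The head's *summary* lists:

- the queries $q_a$ for $a\in P$;
- the sets $J_\tau$ and the values $v_j$ for $j\in J$;
- the totals $T_a=\sum_{j\notin J}\kappa(q_a,v_j)\bar v_j$ for $a\in P$.

Each coordinate of a total is a multiple of $2^{-2m}$ with absolute value at most $2^{3m}$. A summary therefore has $(r+1)m^{O(1)}$ bits. A *candidate summary* is any list of this shape, within these bounds, whose vectors $\mathrm{col}(v_j)$ are linearly independent within each $J_\tau$ for $\tau\ge1$.

**Recovering the Output.** Fix a candidate summary. For each query $q$ and each $\tau\ge1$, fix a vector $\lambda_\tau(q)$ such that
$$\lambda_\tau(q)\cdot\mathrm{col}(v_j)=\kappa(q,v_j)\qquad\text{for all } j\in J_\tau .$$
Call $j\notin J$ a *$\tau$-exception* for $i$ if $\kappa(q_i,v_j)\ne\lambda_\tau(q_i)\cdot\mathrm{col}(v_j)$. Whenever the listed values and totals are correct,
$$o_i=\sum_{j\in J}\kappa(q_i,v_j)\bar v_j+\sum_{a\in P}\lambda_\tau(q_i)_aT_a+\sum_{\tau\text{-exceptions }j}\big(\kappa(q_i,v_j)-\lambda_\tau(q_i)\cdot\mathrm{col}(v_j)\big)\bar v_j. \tag{1}$$

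For the true summary, every row $i$ has some $\tau$ with at most $m$ exceptions. Choose $\tau\ge1$ so that $J_\tau$ avoids the support of row $i$ of $\Delta$. Write row $i$ of $R$ as a combination of the rows in $P$, with coefficient vector $\lambda^*$.

The functionals $\lambda^*$ and $\lambda_\tau(q_i)$ agree on $\mathrm{col}(v_j)$ for $j\in J_\tau$. These vectors span $\mathrm{col}(v_j)$ for every $j\notin J$. Hence $\lambda_\tau(q_i)\cdot\mathrm{col}(v_j)=R_{ij}$ for all $j\notin J$, and every exception lies in the support of row $i$ of $\Delta$.

**Simulation.** Fix a tuple $\Gamma$ of candidate summaries, one for each head. We simulate the layers in order. For each head, position $i$ computes $q_i$, finds the least $\tau$ with at most $m$ exceptions, and collects the values at those exceptions. It then applies $f$ to the outputs given by (1).

A position raises a flag in three situations:

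- it finds no suitable $\tau$, in which case it continues with a default value;
- it belongs to $J$ and its simulated value differs from the listed one;
- it is position 1 and the final decision is to reject.

With $\Gamma$ fixed, each layer consists of a constant number of rounds of two operations.

The first operation evaluates a function of $m^{O(1)}$ bits, which takes a DNF of size $2^{m^{O(1)}}$. We treat (1) followed by $f$ as one such function, so the vectors $\lambda_\tau$ are never written down.

The second operation lists the first $k\le m+1$ of $n'$ items under a fixed total order. This finds the largest scores and the exceptions. For each ordered $k$-tuple of indices, an AND of comparisons tests whether that tuple is the answer. An OR over tuples then produces each output bit. There are at most $2^{m(m+1)}$ tuples.

The whole simulation thus has depth $O(L)$ and size $2^{m^{O(1)}}$. Let $u_i(z)$ list the simulated values at position $i$ and record whether it raised a flag.

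**Verification.** Let $Z_\Gamma$ be the set of $z$ for which no flag is raised and every listed total $T_a$ is correct for the simulated values. On $Z_\Gamma$, the simulation equals the true computation, by (1) and induction over layers. Conversely, every accepted $z$ lies in $Z_\Gamma$ for its true summaries. The accepted set is therefore the union of the $2^{(r+1)m^{O(1)}}$ sets $Z_\Gamma$.

Each $Z_\Gamma$ is a cell. The totals give $rm^{O(1)}$ scalar equations, each summing one function of $u_j$ for every $j$. After scaling by $2^{2m}$, each equation can be tested modulo $2^{5m+2}$. Flagged positions can be counted modulo $n'+1$.

For the complement, position 1 flags acceptance instead. ∎

## 7 Size of Covers

We next identify sets that have no small cover. The scheme of a random restriction followed by a communication bound is due to Razborov and Wigderson (1993). Servedio and Tan (2018) combined it with Lemma 1.

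### 7.1 Additive Subcubes

Fix a cell with maps $u_1,\dots,u_N$. A subcube is *additive* if, on that subcube, each $u_i$ depends on at most one coordinate.

**Lemma 5.** *Let $p_0=1/(48(M+1))$ and $h\ge1$. Draw $z$ uniformly. Independently draw sets $U_1,\dots,U_d$, each containing every coordinate independently with probability $p_0$, and let $U=\bigcap_\ell U_\ell$.*

*Except with probability $d2^{M-h}$, there are a set $V$ of at most $dh$ coordinates and a graph on the coordinates with at most $8NM^4$ edges such that the following holds. For every $F\subseteq U\setminus V$ that contains no edge, the subcube through $z$ with free coordinates $F$ is additive.*

*Proof.* We shrink a subcube containing $z$ in $d$ stages. After stage $\ell$, every gate of height at most $\ell$ will have a decision tree of depth at most $M+1$.

At the start of stage $\ell$, the gates of height $\ell$ are CNFs or DNFs of width at most $M+1$. Fix the free coordinates outside $U_\ell$ according to $z$. Given the earlier stages, $z$ is uniform in the current subcube, so this is a $p_0$-random restriction. By Lemma 1, a common tree of depth at most $h$ exists except with probability $2^{M-h}$. Choose this tree as a function of the restriction, follow it on $z$, and fix the coordinates it queries.

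Let $V$ consist of all queried coordinates. The final subcube has free set $U\setminus V$. On it, each $u_i$ has a decision tree of depth at most $M(M+1)\le2M^2$. Let $P_i(z')$ be the set of coordinates that this tree queries on $z'$.

Write $z^a$ for $z$ with coordinate $a$ flipped. For each $i$, join every $a\in P_i(z)$ to every other coordinate in $P_i(z)\cup P_i(z^a)$. This creates at most $8NM^4$ edges.

Suppose $F$ contains no edge. If $F$ misses $P_i(z)$, then $u_i$ is constant on the subcube. Otherwise, $F\cap P_i(z)=\{a\}$ for some $a$, and $F\cap P_i(z^a)\subseteq\{a\}$. Every point of the subcube then follows the path of $z$ or the path of $z^a$, according to its coordinate $a$. ∎

### 7.2 Hard Sets

View $z\in\{0,1\}^{2bB}$ as $B$ *blocks*. Each block is a pair $(y,y')$ of $b$-bit *halves*. Given a block and one chosen coordinate in each half, its *square* consists of the four blocks obtained by varying those two coordinates.

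**Definition 5** (Hard set). Let $0<\gamma\le1$. A set $X\subseteq\{0,1\}^{2bB}$ is *$\gamma$-hard* if there are disjoint sets of blocks $\mathsf{Yes}$ and $\mathsf{No}$ with the following properties.

1. $\mathsf{Yes}^B\subseteq X$, and $\mathsf{Yes}$ contains at least a $\gamma/b$ fraction of all blocks.
2. One of the following cases holds, and it defines which squares are *active*.
   - **Type E.** No point of $X$ has a block in $\mathsf{No}$. A square is active if its corners in $\mathsf{Yes}$ are exactly two opposite corners, and another corner is in $\mathsf{No}$.
   - **Type U.** No point of $X$ has one block in $\mathsf{No}$ and all other blocks in $\mathsf{Yes}$. A square is active if three corners are in $\mathsf{Yes}$ and the fourth is in $\mathsf{No}$.
3. A uniform block in $\mathsf{Yes}$, with uniformly chosen coordinates, has an active square with probability at least $\gamma$.

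The two types correspond to the equality and unique-disjointness problems. For the second we need a known lemma, proved in Appendix B.

**Lemma 6** (Kaibel and Weltge, 2015). *Let $\mathcal A,\mathcal B$ be families of subsets of a $k$-element set. If no pair in $\mathcal A\times\mathcal B$ intersects in exactly one element, then at most $2^k$ pairs in $\mathcal A\times\mathcal B$ are disjoint.*

**Lemma 7.** *For every $\gamma$ there is an integer $c_\gamma$ with the following property. Suppose a $\gamma$-hard set has an $(N,M,d,t)$-cover, where*
$$M\ge2,\qquad 1\le d\le M,\qquad N\le MbB,\qquad M^{c_\gamma d}\le b\le\gamma2^M .$$
*Then $t+2\ge\gamma B/24$.*

*Proof.* Let $Y=\mathsf{Yes}^B$. Some cell $Z\subseteq X$ contains a fraction $\nu\ge2^{-t}$ of $Y$. We may assume that $t\le B$ and $\nu\ge4\exp(-\gamma B/8)$, since otherwise the conclusion holds.

Fix $0<\theta\le\gamma/4$ whose binary entropy satisfies $H(\theta)\le\gamma/24$. Put $p=p_0^d\ge M^{-8d}$ and $h=8MB$.

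Draw $z$ uniformly from $Z\cap Y$, and independently draw $U_1,\dots,U_d$ as in Lemma 5. In each half of each block, choose a uniform element of $U$. If the half misses $U$, choose any of its coordinates uniformly. Let $F$ be the set of chosen coordinates. By symmetry, the choices are uniform, independent across halves, and independent of $z$.

We bound the probabilities of three bad events.

**The Restriction Fails.** The set $Z\cap Y$ has density at least $2^{-(M+1)B}$ in the cube. The conclusion of Lemma 5 therefore fails with probability at most
$$d\,2^{M-h}\,2^{(M+1)B}\le2^{-4MB}\le1/4 .$$

**Few Blocks Are Active.** If $z$ were uniform in $Y$, the blocks would have active squares independently, each with probability at least $\gamma$. By the Chernoff bound, fewer than $\gamma B/2$ would be active with probability at most $\exp(-\gamma B/8)$. After conditioning on $Z$, this probability is at most $\exp(-\gamma B/8)/\nu\le1/4$.

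**Many Blocks Are Spoiled.** Call a block *thin* if one of its halves has fewer than $pb/2$ elements of $U$. When the restriction succeeds, we *spoil* the following blocks:

- every thin block;
- every other block with a chosen coordinate in $V$;
- for each edge whose endpoints were both chosen in non-thin blocks, the block of one endpoint.

The expected number of thin blocks is at most $2B\exp(-pb/8)\le16B/(pb)$. Given $z$ and the sets $U_\ell$, a coordinate in a non-thin block is chosen with probability at most $2/(pb)$. Two such coordinates are both chosen with probability at most $4/(pb)^2$. The expected number of spoiled blocks is therefore at most
$$\frac{16B}{pb}+\frac{2dh}{pb}+\frac{32NM^4}{(pb)^2}\ \le\ \frac{64M^5B}{p^2b}\ \le\ \frac{M^{27d}B}{b}.$$
For $c_\gamma\ge27+\log(4/\theta)$, this is at most $\theta B/4$. By Markov's inequality, more than $\theta B$ blocks are spoiled with probability at most $1/4$.

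**Fixing the Coordinates.** With probability at least $1/4$, none of the bad events occurs. Let $D$ be the set of spoiled blocks, and let $I$ be the set of active blocks outside $D$. Let $Q(z)$ be the subcube through $z$ that frees the coordinates of $F$ in the blocks of $I$. Then $I$ has at least $\gamma B/4$ elements, and $Q(z)$ is additive by Lemma 5.

There are at most $2^{H(\theta)B}$ sets of at most $\theta B$ blocks. By averaging, we can fix $F$ and $D$ so that these two properties hold for at least a $\frac14 2^{-H(\theta)B}$ fraction of $Z\cap Y$.

Whether a square is active depends only on coordinates outside $F$. For fixed $F$ and $D$, the subcubes $Q(z)$ therefore partition the cube.

**Counting Within a Subcube.** Consider an additive part $Q$ that meets $Y$ and has $k\ge\gamma B/4$ free blocks. Let $x$ and $x'$ be its free coordinates in the left and right halves. By additivity, the equation defining $Z$ takes the form $\Psi(x)+\Psi'(x')=c$ on $Q$. Fixing the value of $\Psi(x)$ shows that $Z\cap Q$ is a union of at most $2^t$ rectangles $\mathcal A\times\mathcal B$, each contained in $X$.

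In type E, the set $Y\cap Q$ has $2^k$ points, and a rectangle contains at most one of them. Indeed, two distinct points occupy opposite corners of some square. Exchanging their right halves produces both remaining corners, and one of those is in $\mathsf{No}$.

In type U, relabel each square so that its $\mathsf{No}$ corner is $(1,1)$. The set $Y\cap Q$ then consists of the $3^k$ disjoint pairs of subsets. No pair in $X$ intersects in exactly one element. By Lemma 6, a rectangle contains at most $2^k$ points of $Y\cap Q$.

In both cases, $Z$ contains at most a $2^t(2/3)^k$ fraction of $Y\cap Q$. Summing over these parts gives
$$\tfrac14\,2^{-H(\theta)B}\,\nu\ \le\ 2^t(2/3)^{\gamma B/4}\ \le\ 2^{t-\gamma B/8}.$$
Since $\nu\ge2^{-t}$ and $H(\theta)\le\gamma/24$, we get $2t+2\ge\gamma B/12$. ∎

## 8 Rigidity of Attention

It remains to find hard sets inside languages. Embedding communication problems into semigroup products follows the approach of Tesson and Thérien (2005).

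**Lemma 8.** *Let $\mathcal L$ be a non-flat regular language or a Dyck language. There are constants $C$ and $\gamma$ such that, for all $b\ge C$ and $B\ge1$, some $\gamma$-hard set is an intersection of at most $C$ sets of the form $\{z:W(z)\in\mathcal L\}$ or $\{z:W(z)\notin\mathcal L\}$. Each $W$ is a projection to strings of length at most $CbB$.*

*Proof.* We treat the two kinds of language separately.

**Dyck Languages.** Let $\mathrm{up}$ replace each 1 by `((` and each 0 by `()`. Let $\mathrm{down}$ replace each 1 by `))` and each 0 by `()`. Encode a block $(y,y')$ as
$$\mathrm{up}(y)\,\mathrm{down}(y')\,\mathrm{up}(y')\,\mathrm{down}(y),$$
and concatenate the encodings. Each encoding returns to its starting height. The whole string is well bracketed exactly when $|y|\ge|y'|$ in every block.

Take $\mathsf{Yes}=\{|y|=|y'|\}$ and $\mathsf{No}=\{|y|<|y'|\}$, with type E. The density of $\mathsf{Yes}$ is at least $1/(b+1)$. A block in $\mathsf{Yes}$ has an active square whenever its two chosen bits agree. If both halves have weight $\ell$, this has probability $(\ell/b)^2+(1-\ell/b)^2\ge1/2$. So $\gamma=1/2$ works.

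**Regular Languages.** Let $S$ be the stable semigroup. For a block $(y,y')$, put $\alpha=|y|\bmod\omega$ and $\beta=|y'|\bmod\omega$. We assign the block an element $\pi(\alpha,\beta)\in eSe$, where $e$ is an idempotent at which flatness fails. Let $X$ be the set of $z$ for which the product of these elements is $e$. Let $\mathsf{No}$ be the set of blocks with $(\alpha,\beta)=(1,1)$.

*Suppose (F2) fails.* The sequence $g_j=ex_1s^{\omega+j}x_2e$ has period $\omega$, and it has terms both inside and outside $G_e$. Choose $j\ge1$ with $g_j\in G_e$ and $g_{j+1}\notin G_e$. Put
$$\pi(\alpha,\beta)=(g_{j-1+\alpha+\beta})^\omega .$$
Then $\pi(0,1)=\pi(1,0)=e$, while $\pi(1,1)$ is a non-unit of $eSe$. Let $\mathsf{Yes}$ consist of the blocks with $(\alpha,\beta)\in\{(0,1),(1,0)\}$. This gives type E.

*Suppose (F1) fails.* Choose $s,s'\in G_e$ that do not commute, and put
$$\pi(\alpha,\beta)=s^\alpha(s')^\beta s^{-\alpha}(s')^{-\beta}.$$

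*Suppose only (F3) fails.* By (F2), every $g(\alpha,\beta)$ in the failing instance lies in the abelian group $G_e$. Put
$$\pi(\alpha,\beta)=g(\alpha,\beta)\,g(0,0)\,g(\alpha,0)^{-1}g(0,\beta)^{-1}.$$

In the last two cases, $\pi(0,0)=\pi(0,1)=\pi(1,0)=e$ and $\pi(1,1)\ne e$. Let $\mathsf{Yes}$ consist of the blocks with $(\alpha,\beta)\in\{(0,0),(0,1),(1,0)\}$. This gives type U.

To check the probabilities, draw a uniform block and choose one coordinate in each half. Consider the event that the unchosen bits sum to $0$ modulo $\omega$ in both halves and that the two chosen bits differ. For large $b$, it has probability at least $1/(8\omega^2)$. It implies that the block is in $\mathsf{Yes}$ and that its square is active. Hence $X$ is $\gamma$-hard for $\gamma=1/(8\omega^2)$.

Finally, we encode $X$ by words. Inverses in $G_e$ are $(\omega-1)$th powers. Each $\pi(\alpha,\beta)$ is thus a fixed product of constants and factors of the form $s^{\omega+\alpha}$ or $s^{\omega+\beta}$, for various $s\in S$. Moreover,
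$$s^{\omega+\alpha}=\prod_{i=1}^b s^{\omega+y_i},$$
and likewise for $\beta$. Representing each factor by a word of length $\sigma$ gives a projection $W_0$ of length $O(bB)$ with $X=\{z:\chi(W_0(z))=e\}$.

For each element of $S$ other than $e$, some fixed prefix and suffix distinguish it from $e$ with respect to $\mathcal L$. Attaching these to $W_0$ expresses $X$ as the required intersection. ∎

**Theorem 2.** *Let $\mathcal L$ be a non-flat regular language or a Dyck language. There is a constant $c$ such that, for every $n$, any transformer of depth $L$, width $m$ and dense rank $r$ that recognizes $\mathcal L$ on all inputs of length at most $n$ satisfies*
$$(r+1)\,m^{cL}\ \ge\ n .$$

*Proof.* If $L>m$, then $m^L\ge2^m\ge n$. So assume $L\le m$.

Take $C$ and $\gamma$ from Lemma 8. Whenever $b\ge C$ and $CbB\le n$, Lemma 4 and closure under intersection give the hard set an $(N,M,d,t)$-cover with
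$$N\le C^2bB,\qquad M=m^{c_1},\qquad d=c_2L,\qquad t=(r+1)m^{c_1}.$$
The constants $c_1,c_2$ depend only on $\mathcal L$. Enlarge $c_1$ so that $M\ge C^2$, $M\ge d$ and $\gamma2^M\ge n$.

Set $b=M^{c_\gamma d}=m^{O(L)}$. If $Cb>n$, the conclusion already holds. Otherwise, set $B=\lfloor n/(Cb)\rfloor\ge n/(2Cb)$. Lemma 7 gives
$$(r+1)m^{c_1}+2\ \ge\ \frac{\gamma n}{48Cb}.$$
Since $m\ge2$ and $L\ge1$, all constant factors can be absorbed into $m^{cL}$. ∎

**Corollary 2.1.** *For a regular language $\mathcal L$, the following are equivalent.*

1. *$\mathcal L$ is flat.*
2. *$\mathcal L\in\mathsf{WAHAT}(\mathbb F)$.*
3. *For some $\varepsilon>0$, $\mathcal L$ is recognized by transformers with $L\log m=o(\log n)$ and dense rank $O(n^{1-\varepsilon})$.*

*Proof.* Theorem 1 gives $1\Rightarrow2$. The bounds in §3 give $2\Rightarrow3$. Theorem 2 gives $3\Rightarrow1$. ∎

The tradeoff in Theorem 2 has the right form. The following construction combines the logarithmic-depth and constant-depth simulations of Liu et al. (2023).

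**Theorem 3.** *Let $\mathcal L$ be a solvable regular language. There is a constant $c_0$ such that, for all $n\ge2$, $m\ge c_0\log n$ and $k\ge0$, a saturated transformer of depth $k+c_0$, width $m$ and dense rank at most $\lceil n/m^k\rceil$ recognizes $\mathcal L$ up to length $n$. If $m^k\ge n$, the same holds for every regular language, with dense rank 0.*

*Proof.* Map chunks into the stable semigroup as in Theorem 1. In each of $k$ layers, use $m$ hard heads to replace groups of $m$ consecutive letters by their product. At most $\lceil n/m^k\rceil$ letters remain. If $m^k\ge n$, we are done.

Otherwise, run the cascade of Lemma 2 on the remaining letters. Reset automata need only hard heads. For a counter, each position that still holds a letter averages over its prefix, and every other position attends to itself. The resulting matrix has at most $\lceil n/m^k\rceil$ rows with more than one nonzero entry. ∎

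**Corollary 3.1.** *$\mathsf{WAHAT}(\mathbb F)\subsetneq\mathsf{AHAT}(\mathbb F)$, and every solvable non-flat regular language witnesses the separation.*

*Proof.* For $k=0$, the construction above uses a fixed number of heads and size-preserving functions. Apply Corollary 2.1. ∎

**Corollary 3.2.** *Fix a non-flat regular language and $\varepsilon>0$. With dense rank at most $n^{1-\varepsilon}$ and width $c_0\log n\le m\le n$, the least depth that recognizes it is $\Theta(\log n/\log m)$.*

*Proof.* Theorem 2 gives the lower bound, and the last sentence of Theorem 3 gives the upper bound. ∎

### 8.1 Discussion

The closest earlier lower bounds concern $\mathsf{AC}^0$ circuits with few symmetric gates (Razborov and Wigderson, 1993; Hansen and Miltersen, 2004; Viola, 2007; Servedio and Tan, 2018). Lovett and Srinivasan (2011) allow as many as $n^{1-o(1)}$ such gates. A weakly saturated transformer can be simulated with $O(\log n)$ of them, so the bare separation of weak from strong saturation can also be derived from that work.

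Those bounds cannot give the classification. The word problem of a non-abelian $p$-group has $\mathsf{AC}^0$ circuits with a constant number of modular gates, yet it is not flat. Our proof uses the additional fact that a transformer sums only $n$ local terms. Lemma 4 then extends the argument to all attention matrices that admit a sparse plus low-rank decomposition.

The results also identify a role for causal masking. Averaging over every prefix gives a triangular matrix, whose dense rank is at most $\lceil n/m\rceil$. This is enough for Dyck languages and all solvable regular languages. Theorem 2 shows that a polynomially smaller dense rank is not enough at constant depth and subpolynomial width. For the same reason, the theorem does not exclude any language for decoders that use prefix averages or causal linear attention. It also assumes a single pass with no padding.

## 9 Conclusion

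Weakly saturated transformers recognize exactly the flat regular languages. At constant depth and subpolynomial width, this class stays the same under arbitrary sparse attention together with attention of rank $n^{1-\varepsilon}$. Every other regular language requires rigid attention matrices, as do the Dyck languages.

We have not settled whether $\mathsf{AHAT}(\mathbb F)$ is all of $\mathsf{TC}^0$. That would require an argument that survives attention matrices of full rank. It also remains to classify the regular languages of weakly saturated transformers with polynomial padding.

## A Approximate Decompositions

A *$\delta$-run* is a computation in which each head may replace its matrix $A$, computed from the current values, by any real matrix within entrywise distance $\delta$.

**Theorem 4.** *Suppose every $\delta$-run of a transformer gives the correct answer for $\mathcal L$. Suppose also that every attention matrix arising in a $\delta$-run is within entrywise distance $\xi=\delta/(r+1)^2$ of an $(r,m)$-decomposable matrix. Then the bound of Theorem 2 holds with this $r$.*

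*Proof.* Only Lemma 4 changes. Every finite set of vectors contains a basis in which all its members have coefficients in $[-1,1]$. To see this, take a basis of maximum volume and apply Cramer's rule.

Let $R+\Delta$ be the decomposable matrix near $A$. Choose $P$ and each $J_\tau$, for $\tau\ge1$, to index such a basis. Call $j\notin J$ an exception only when
$$|A_{ij}-\lambda_\tau(q_i)\cdot\mathrm{col}(v_j)|>\delta .$$

Fix $i$, and choose $\tau$ and $\lambda^*$ as before. For $j$ outside $J_0$ and the support of row $i$ of $\Delta$, we have $|A_{ij}-\lambda^*\cdot\mathrm{col}(v_j)|\le(r+1)\xi$. Thus $\lambda^*$ and $\lambda_\tau(q_i)$ differ by at most $(r+1)\xi$ on each basis vector indexed by $J_\tau$. They therefore differ by at most $r(r+1)\xi$ on every $\mathrm{col}(v_j)$ with $j\notin J$. Outside the sparse support, the total error is at most $(r+1)^2\xi=\delta$. So there are again at most $m$ exceptions.

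Formula (1) now computes the output of a matrix within distance $\delta$ of $A$. Every verified simulation is therefore a $\delta$-run and gives the correct answer. Conversely, choosing true summaries layer by layer along the simulation gives a verified simulation on every input. ∎

## B Proof from Kaibel and Weltge (2015)

We include their argument for Lemma 6, by induction on $k$. The case $k=0$ is immediate.

Let $\mathcal A_0$ consist of the members of $\mathcal A$ that omit $k$. Let $\mathcal A_1$ consist of the other members, with $k$ removed. Define $\mathcal B_0$ and $\mathcal B_1$ in the same way. The rectangles $(\mathcal A_0\cup\mathcal A_1)\times\mathcal B_0$ and $\mathcal A_0\times(\mathcal B_0\cup\mathcal B_1)$ satisfy the hypothesis on $k-1$ elements.

A disjoint pair $(a,b)$ on $k-1$ elements has three disjoint extensions: $(a,b)$, $(a\cup\{k\},b)$ and $(a,b\cup\{k\})$. The last two cannot both lie in $\mathcal A\times\mathcal B$, since it would then contain a pair that meets only in $k$.

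If two extensions lie in $\mathcal A\times\mathcal B$, one of them is $(a,b)$, which then belongs to both smaller rectangles. If one extension does, then $(a,b)$ belongs to at least one smaller rectangle. The number of disjoint pairs is thus at most $2\cdot2^{k-1}$. ∎
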